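# Superpolynomial Lower Bounds for Semidefinite Approximations of the Atomic Norm on Arrays of Fixed Side and Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chi and Chen approximate the atomic norm of two-dimensional sinusoids by a Toeplitz semidefinite program (SDP), and suggest the same approach in higher dimensions. We bound what any SDP, Toeplitz or not, can achieve. Consider an array with $N=n^d$ entries, where $n\ge3$ is odd and $d\ge2$. If $\log(\Gamma\log N)\le d$, every SDP that approximates the atomic norm within a factor $\Gamma$ has size at least $N(cd/\log(\Gamma\log N))^{d/4}$. For $2\le\Gamma\le e^d$, size $N(Cd/\log\Gamma)^{d/2}$ suffices. Thus, for fixed $n$ and growing $d$, the optimal size of a factor-two approximation is $N^{\Theta(\log\log N)}$. In this regime the obstruction also affects random instances. Atomic norm minimization recovers $r=\lfloor e^{d/100}\rfloor$ random sinusoids from $r\,\mathrm{polylog}\,N$ random samples. Every polynomial-size relaxation needs $r^{1+\Omega(1)}$ samples even to approximate the optimal value.

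**Index Terms**—atomic norm, harmonic retrieval, semidefinite extension complexity, sample complexity

## I. INTRODUCTION

Atomic norm minimization recovers a mixture of sinusoids without restricting the frequencies to a grid. In one dimension, the atomic norm has an exact semidefinite description. Moreover, $r$ separated sinusoids with random signs can be recovered from a number of random samples that is linear in $r$ up to logarithms [2].

Chi and Chen [1] extend the sampling guarantee to two dimensions. For computation they use a two-fold Toeplitz SDP, whose value is a lower bound on the atomic norm. They close by suggesting that both parts extend to any dimension. This leaves open whether their SDP, or a better one of comparable size, can stand in for the atomic norm as the dimension grows.

We show that no SDP of polynomial size can do so when the side of the array is fixed. Every such program misjudges the atomic norm by a power of the data size. It also loses a polynomial factor on random recovery problems that atomic norm minimization solves exactly. In two dimensions, the same lower bound shows that the SDP of [1] has optimal size, up to logarithmic factors, among constant-factor approximations.

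Section II defines the model and reviews earlier work. Section III states the main theorems, and Section IV gives the two estimates behind them. Section V concludes, and the longer proofs are in the appendices. Logarithms are natural. The positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise.

## II. PROBLEM FORMULATION AND RELATED WORK

### A. Problem Formulation

Let $d\ge2$, $M\ge1$, $n=2M+1$, $J=\{-M,\dots,M\}^d$ and $N=n^d$. For $f\in[0,1)^d$ define the atom $\boldsymbol c(f)=(e^{2\pi\mathrm i k\cdot f})_{k\in J}$. The atomic norm is
$$\|x\|_{\mathcal A}=\inf\Big\{\sum_i|a_i|:\ x=\sum_i a_i\boldsymbol c(f_i)\Big\},$$
and $\mathcal B$ denotes its unit ball. For $d=2$ this is the norm of [1], up to normalization.

A *relaxation of size $s$* is a set $K\supseteq\mathcal B$ of the form
$$K=\{x\in\mathbb C^J:\ A(x,u)\succeq0\text{ for some }u\},\tag{1}$$
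where $A$ is a real-affine map into the real symmetric $s\times s$ matrices. Any number of auxiliary variables and linear equations is allowed. The orders of several matrix constraints are added, and a Hermitian constraint counts twice its order.

Write $\|x\|_K=\inf\{t>0:x\in tK\}$. We call $K$ a *$\Gamma$-approximation* if $K\subseteq\Gamma\mathcal B$, that is, if
$$\|x\|_K\le\|x\|_{\mathcal A}\le\Gamma\|x\|_K\quad\text{for all }x.$$

Given samples $y$ on $T\subseteq J$, atomic norm minimization is the program
$$\min\|x\|_{\mathcal A}\quad\text{subject to}\quad x_T=y.\tag{2}$$
Its relaxed value is
$$\operatorname{val}_K(y)=\inf\{\|x\|_K:\ x_T=y\}.\tag{3}$$
This function of $y$ is subadditive and positively homogeneous.

### B. Related Work

The Toeplitz SDP is the first level of the hierarchy of Xu et al. [4]. Rank conditions for its exactness appear in [5], and a smaller decoupled SDP is proposed in [6]. Bach and Rudi [7] prove convergence rates for sum-of-squares hierarchies on the torus, and our upper bound uses their kernel argument. Degree lower bounds, such as those in [8], concern particular hierarchies.

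Scheiderer [9] rules out exact semidefinite descriptions of many convex hulls of surfaces, but does not bound the size of approximations. The closest work in method is that of Lee, Raghavendra and Steurer [10], who prove lower bounds for general SDPs in combinatorial optimization. Their theorem has been applied to separable states [11]. Restricting our atoms to $f\in\{0,\frac12\}^d$ gives a Boolean problem with only $2^d<N$ points, so that direct reduction cannot give a superpolynomial bound here.

We adapt two ideas from [10]: testing a matrix against polynomials in itself, and reducing degree along a random restriction. We apply them to Gaussian data and random atoms. Our signed weights are a form of pseudo-calibration [12], which was used against general linear programs in [13]. To our knowledge, no superpolynomial lower bound was known for semidefinite approximations of this atomic norm.

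## III. LIMITS OF SEMIDEFINITE HARMONIC RETRIEVAL

The first theorem relates size to accuracy.

**Theorem 1.** *For all $\Gamma\ge1$ and $\ell\ge1$, every $\Gamma$-approximation has size*
$$s\ \ge\ \frac{N\,(c\ell)^{d/2}}{(\Gamma\log N)^{C\ell^2}}.\tag{4}$$
*In particular, if $\log(\Gamma\log N)\le d$, then*
$$s\ \ge\ N\Big(\frac{c\,d}{\log(\Gamma\log N)}\Big)^{d/4}.\tag{5}$$
*Conversely, for $2\le\Gamma\le e^d$ there is a $\Gamma$-approximation of size at most $N(Cd/\log\Gamma)^{d/2}$.*

The proof is in Appendix C. We note three consequences.

1. For fixed $n$, the smallest factor-two approximation has size between $d^{(1/4-o(1))d}$ and $d^{(1/2+o(1))d}$. This is $N^{\Theta(\log\log N)}$.
2. For fixed $n$ and $\alpha$, size at most $N^\alpha$ forces $\Gamma\ge N^{\Omega(1)}$. To see this, take a constant $\ell$ with $(c\ell)^{1/2}\ge n^\alpha$ in (4).
3. For $d=2$, every constant-factor approximation has size at least $N/\mathrm{polylog}\,N$. The SDP of [1] has size $O(N)$, and Proposition 1 below shows that it is such an approximation.

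The second theorem concerns random instances. Let
$$x^\star=\sum_{i=1}^r\zeta_i\boldsymbol c(f_i),\tag{6}$$
where the frequencies $f_i$ and the unit phases $\zeta_i$ are independent and uniform. Independently, let $T$ be a uniformly random $m$-subset of $J$. The relaxation may depend on $T$, but not on the signal.

**Theorem 2.** *Fix an odd $n\ge3$, let $d\to\infty$, and put $r=\lfloor e^{d/100}\rfloor$.*

*(a) If $m\ge rd^{10}$, then with probability $1-o(1)$ the unique solution of (2) with $y=x_T^\star$ is $x^\star$, and the optimal value is $r$.*

*(b) For every $\alpha>0$ there is $\eta=\eta(\alpha,n)>0$ with the following property for large $d$. If $K$ has size at most $N^\alpha$ and $r\le m\le r^{1+\eta}$, then $\operatorname{val}_K(x_T^\star)\le r^{1-\eta}$ with probability at least $0.9$.*

*(c) Fix $\alpha>0$ and $0<\epsilon<1/4$. For large $d$, if $K$ has size at most $d^{(1/4-\epsilon)d}$ and $r\le m\le rd^\alpha$, then $\operatorname{val}_K(x_T^\star)\le r/d$ with probability at least $0.9$.*

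The proof is in Appendices D and E. With probability $1-o(1)$ these frequencies are $1/4$-separated in the maximum norm, which meets the separation condition of [1] once $M\ge10$.

Parts (b) and (c) show that a small relaxation cannot certify the optimal value of (2). If it is accurate on the fully observed signal, say $\|x^\star\|_K\ge r/2$, then $x^\star$ is not a minimizer of (3) either.

## IV. TOEPLITZ AND GENERAL SEMIDEFINITE PROGRAMS

For $L\ge M$, let $\mathcal S(u)=(u_{k-k'})$ be the $d$-fold Toeplitz matrix indexed by $\{-L,\dots,L\}^d$. Define
$$\|x\|_{\mathcal T,L}=\min\Big\{\frac{u_0+t}{2}:\ \begin{bmatrix}\mathcal S(u)&\tilde x\\ \tilde x^*&t\end{bmatrix}\succeq0,\ \ \tilde x_J=x\Big\}.$$
The SDP of [1] is the case $L=M$. The unit ball of this norm has size at most $2(2L+1)^d+3$.

**Proposition 1.** *We have $\|x\|_{\mathcal T,L}\le\|x\|_{\mathcal A}\le\Gamma\|x\|_{\mathcal T,L}$, where $\Gamma=e^{16dM^2/L^2}$ if $L\ge8M$, and $\Gamma=22^d$ if $L=M$.*

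*Proof.* Each atom gives a rank-one feasible matrix with objective one. This proves the first inequality.

For the second, take a feasible matrix and define a linear functional by $\mathcal L(e^{2\pi\mathrm i k\cdot f})=u_k$. For $Q=\sum_{k\in J}q_ke^{2\pi\mathrm i k\cdot f}$, positivity gives
$$\Big|\sum_k q_kx_k\Big|^2\le t\,\mathcal L(|Q|^2).$$

Let $F$ be the Fejér–Korovkin kernel of degree $2L$. It is even and is the squared modulus of a polynomial with spectrum in $[-L,L]$. It has integral one and first Fourier coefficient $\cos(\pi/(2L+2))$. In the angular variable, its second moment is therefore at most $\pi^4/(16L^2)$.

For a univariate trigonometric polynomial $h$ of degree at most $w$, Taylor's formula and Bernstein's inequality give
$$\|h-F*h\|_\infty\le4(w/L)^2\|h\|_\infty.$$
If $w\le L/4$, convolution with $F$ is thus invertible on these polynomials, with inverse of norm at most $e^{8w^2/L^2}$.

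Suppose that $|Q|^2$ has degree at most $w\le L/4$ in each variable. Inverting along each axis gives $|Q|^2=F^{\otimes d}*h$ with $\|h\|_\infty\le e^{8dw^2/L^2}\|Q\|_\infty^2$. The values of $\mathcal L$ on the translates of $F^{\otimes d}$ are nonnegative and have average $u_0$. Hence
$$\Big|\sum_k q_kx_k\Big|\le\sqrt{tu_0}\,e^{4dw^2/L^2}\|Q\|_\infty.\tag{7}$$
Taking $w=2M$ and using duality settles the case $L\ge8M$.

For $L=M$, put $a=\lfloor M/8\rfloor+1$. Split the coefficients along each axis with the weights $(1-|k-ja|/a)_+$, $|j|\le8$, which sum to one on $[-M,M]$. These are coefficients of modulated Fejér kernels, so each of the $17^d$ pieces has supremum at most $\|Q\|_\infty$. Each piece satisfies (7) with $w=2a-2\le M/4$, and $17e^{1/4}<22$. ∎

The lower bounds rest on the next proposition, which says that every small relaxation assigns a small value to white noise. Identify $\mathbb C^T$ with $\mathbb R^{2m}$, and let $g$ be a standard Gaussian vector there. Define
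$$\kappa_T(f)=\frac1{|T|}\sum_{k\in T}e^{2\pi\mathrm i k\cdot f},\qquad \theta_\ell(T)=\int|\kappa_T(f)|^\ell\,df.$$

**Proposition 2.** *There are constants $C_0,c_0>0$ such that the following holds. Let $m\le\sqrt N$, let $\ell\ge4$ be even, let $\tau\ge\log N$, and suppose that*
$$s\,\tau^{C_0\ell^2}\le\min\{N(c_0\ell)^{d/2},\ m^{\ell/2}\}.\tag{8}$$
*With probability at least $0.99$, a random $m$-subset $T$ has $\theta_4(T)\le C/m^2$, and every relaxation $K$ of size at most $s$ satisfies*
$$\Pr_g\big(\operatorname{val}_K(g)\le10\sqrt m/\tau\big)\ge0.99.\tag{9}$$

The proof is in Appendix B. The factor $\ell^{d/2}$ is what carries the bound beyond $N$. It arises because a sum of $\ell$ random indices spreads over about $n\sqrt\ell$ values on each axis.

## V. CONCLUSIONS

For arrays of fixed side, no polynomial-size SDP approximates the atomic norm within a subpolynomial factor as the dimension grows. Enlarged Toeplitz programs give factor-two approximations whose size is optimal up to a constant in the exponent.

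We have not closed the gap between the exponents $1/4$ and $1/2$. Theorem 2 treats exponentially many sinusoids, and it concerns the optimal value. It does not exclude a relaxation that has a badly wrong value but still returns the right minimizer.

## APPENDIX A
## USEFUL LEMMAS

We use four standard facts about Hermite expansions [14]. Norms of functions are Gaussian $L^2$ norms, with the Frobenius norm on matrix or tensor values. The $h_a$ are the orthonormal Hermite polynomials.

- **(H1)** For unit vectors $\varphi,\varphi'$, we have $\mathbb E\,h_a(\langle g,\varphi\rangle)h_b(\langle g,\varphi'\rangle)=\delta_{ab}\langle\varphi,\varphi'\rangle^a$.
- **(H2)** The degree-$a$ component of $e^{\mathrm i\langle\xi,g\rangle}$ has squared norm $e^{-|\xi|^2}|\xi|^{2a}/a!$.
- **(H3)** Let $\Pi_\varphi$ be the orthogonal projection onto functions that are polynomials of degree less than $\ell$ in $\langle g,\varphi\rangle$, with coefficients depending on the orthogonal coordinates. For a polynomial $F$ of degree at most $D$,
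$$\|(I-\Pi_\varphi)F\|\le\|\partial_\varphi^\ell F\|,\qquad \|\nabla^\ell F\|^2\le D^\ell\|F\|^2.$$
- **(H4)** Let $v,v'$ be bounded or Gaussian vectors independent of $g$. The densities of $g+v$ and $g+v'$ relative to $g$ have squared $L^2$ distance $\sum_a\|\mathbb Ev^{\otimes a}-\mathbb Ev'^{\otimes a}\|^2/a!$, when both are square integrable.

**Lemma 1.** *The supremum norm of a scalar or vector trigonometric polynomial with spectrum in $J$ is at most twice its maximum on the uniform grid with $(7Md)^d$ points.*

*Proof.* By Bernstein's inequality, moving to the nearest grid point changes the value by at most $\pi/7$ times the supremum norm. ∎

**Lemma 2.** *Let $m\le\sqrt N$ and let $\ell\ge4$ be even. With probability at least $0.99$,*
$$\theta_4(T)\le\frac C{m^2},\qquad \theta_\ell(T)\le\frac{(C\ell)^\ell}{\min\{N(c_0\ell)^{d/2},m^{\ell/2}\}}.$$

*Proof.* The function $\kappa_J$ is a product of the kernels $D_n(t)=\sin(\pi nt)/(n\sin\pi t)$. We have $|D_n(t)|\le e^{-cn^2t^2}$ for $|t|\le1/n$, and $|D_n(t)|\le1/(2n|t|)$ for $1/n\le|t|\le1/2$. Integration gives $\theta_\ell(J)\le N^{-1}(c_0\ell)^{-d/2}$. Also $\theta_4(J)\le\theta_2(J)=1/N\le1/m^2$.

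For independently drawn indices, Hoeffding's inequality gives $\mathbb E|\kappa_T(f)-\kappa_J(f)|^\ell\le(C\ell/m)^{\ell/2}$. The indices are distinct with probability at least $1/2$. For a random subset, therefore,
$$\mathbb E\theta_\ell(T)\le2^{\ell+1}\big(\theta_\ell(J)+(C\ell/m)^{\ell/2}\big).$$
Apply Markov's inequality at the orders $4$ and $\ell$. ∎

**Lemma 3.** *Let $\tau\ge2$ and $\Lambda=(8\tau)^{2\ell}$. There is a real function $\psi$, a finite combination of exponentials $e^{\mathrm i\omega z}$ with $|\omega|\le1$, whose coefficients have absolute sum at most $\Lambda$, such that*
$$\mathbb E\,\psi(z)u(z)=\mathbb E\,u(z+\tau)\tag{10}$$
*for every real polynomial $u$ of degree at most $2\ell$. Here $z\sim\mathcal N(0,1)$.*

*Proof.* The function $U(t)=\mathbb Eu(z+t)$ is a polynomial of degree at most $2\ell$, and $U(\mathrm i\omega)=\mathbb E\,e^{\mathrm i\omega z+\omega^2/2}u(z)$. Express $U(\tau)$ by Lagrange interpolation at the nodes $\mathrm ia/\ell$, $|a|\le\ell$. The interpolation weights have absolute sum at most
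$$(\tau+1)^{2\ell}\sum_{|a|\le\ell}\frac{\ell^{2\ell}}{(\ell+a)!(\ell-a)!}=(\tau+1)^{2\ell}\frac{(2\ell)^{2\ell}}{(2\ell)!}\le(e(\tau+1))^{2\ell}.$$
The factors $e^{\omega^2/2}$ are at most $\sqrt e$. Take $\psi$ to be the real part of the resulting combination. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

We average feasible points of the SDP with signed weights that depend on $g$. We first show that the average still satisfies the matrix inequality. We then show that it is close to a large multiple of $g$.

### A. Normalization

Fix $T$ satisfying Lemma 2, and put $p=2m$. Let $\varphi=\zeta\boldsymbol c(f)_T/\sqrt m$, where $\zeta$ is uniform on $\{\pm1,\pm\mathrm i\}$ and $f$ is uniform on the grid with $\ell M+1$ points per axis. Then $\varphi$ is a symmetric, finitely supported random unit vector, and $\mathbb E\varphi\varphi^\top=I/p$.

The grid integrates translates of $|\kappa_T|^4$ and $|\kappa_T|^\ell$ exactly. For an independent copy $\varphi'$, this gives $\mathbb E_{\varphi'}\langle\varphi,\varphi'\rangle^a\le\theta_a$ for every $\varphi$ and $a\in\{4,\ell\}$. Schur's test for the kernel $\langle\varphi,\varphi'\rangle^\ell$ then yields
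$$\mathbb E\langle X,\varphi^{\otimes\ell}\rangle^2\le\theta_\ell\|X\|^2\quad\text{for every tensor }X.\tag{11}$$

The set $K'=\{x_T/\sqrt m:x\in K\}$ has a description (1) of size at most $s$, and it contains every $\varphi$. Since $v=p\,\mathbb E\langle v,\varphi\rangle\varphi$,
$$\|v\|_{K'}\le p\,\mathbb E|\langle v,\varphi\rangle|\le\sqrt p\,\|v\|_2.\tag{12}$$

Choose $u_\varphi$ with $P_\varphi=A(\varphi,u_\varphi)\succeq0$. Because $A$ and any linear equations are affine, every real weight function $w$ satisfies
$$\mathbb Ew(\varphi)>0,\quad\mathbb Ew(\varphi)P_\varphi\succeq0\quad\Longrightarrow\quad\|\mathbb Ew(\varphi)\varphi\|_{K'}\le\mathbb Ew(\varphi).\tag{13}$$

Every $P_\varphi$ is supported on the range of $\mathbb EP_\varphi$. Restricting to that range and applying a congruence, we may assume $\mathbb EP_\varphi=I$. If the range is zero, the matrix condition in (13) is automatic and Subsection B is unnecessary.

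Put $b=2000\tau^2s$. Let $G$ be the set of $\varphi$ for which both $P_\varphi$ and $P_{-\varphi}$ have trace at most $b$. This set is symmetric, and $\Pr(G^c)\le10^{-3}\tau^{-2}$ by Markov's inequality.

Take $\psi$ and $\Lambda$ from Lemma 3, and put $\nu=\lceil\Lambda\log(2000s\Lambda)\rceil$. Note that $\tau\ge\log9>2$. By (8) we have $\log s\le\ell\tau$, so $\nu\le\tau^{C\ell}$. Condition (8) and Lemma 2 also give $s\theta_\ell\le(C\ell)^\ell\tau^{-C_0\ell^2}$ and $m\ge\tau^{2C_0\ell}$. For a sufficiently large $C_0$, it follows that
$$b\Lambda^2\theta_\ell(10\nu^2)^\ell\le10^{-3},\qquad \Lambda^2/p\le10^{-4},\qquad p\Lambda^2\theta_4\le10^{-3}.\tag{14}$$

### B. Verification of the Matrix Inequality

Define
$$W(g)=\mathbb E_\varphi\big[1_G\,\psi(\langle g,\varphi\rangle)P_\varphi\big],\qquad B=(\Lambda I-W)^\nu,\qquad Z=\|B\|^2.$$
Then $-\Lambda I\preceq W\preceq\Lambda I$. Since $\mathbb E\psi(z)=1$, we also have $\mathbb EW\preceq I$. Jensen's inequality gives $Z\ge(\Lambda-1)^{2\nu}\ge1$.

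*Step 1: $B$ is nearly a polynomial.* Expanding the power writes $B$ as a sum of terms $B_\xi e^{\mathrm i\langle\xi,g\rangle}$ with $|\xi|\le\nu$. Since $\mathbb E\|P_\varphi\|_{\rm op}\le s$, the coefficients satisfy $\sum_\xi\|B_\xi\|_F\le\sqrt s\,(2s\Lambda)^\nu$.

Let $B_0$ be the part of $B$ of Hermite degree at most $10\nu^2$. By (H2) and the exponential Markov inequality for a Poisson variable, each exponential has squared norm at most $e^{-8\nu^2}$ above this degree. Hence
$$\|B-B_0\|^2\le s(2s\Lambda)^{2\nu}e^{-8\nu^2}\le e^{-5\nu^2}Z.$$

*Step 2: $B$ has low degree along a random atom.* By (H3) and (11),
$$\mathbb E_\varphi\|(I-\Pi_\varphi)B_0\|^2\le\theta_\ell\|\nabla^\ell B_0\|^2\le\theta_\ell(10\nu^2)^\ell Z.$$
Combine this with Step 1, the first bound in (14), and $e^{-5\nu^2}\le(2000s\Lambda)^{-5}$. We obtain
$$b\,\mathbb E_\varphi\|(I-\Pi_\varphi)B\|^2\le\frac Z{144\Lambda^2}.\tag{15}$$

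*Step 3: approximate positivity.* Put $X=1_GP_\varphi^{1/2}B$ and $Y=1_GP_\varphi^{1/2}(I-\Pi_\varphi)B$. Averaging over both $g$ and $\varphi$, we have $\mathbb E\|X\|_F^2\le Z$. By (15), $\mathbb E\|Y\|_F^2\le Z/(144\Lambda^2)$.

Each entry of $X-Y$ is a polynomial of degree less than $\ell$ in $\langle g,\varphi\rangle$. Condition on $\varphi$ and the orthogonal coordinates of $g$, and apply (10) to the squares of these entries. This gives
$$\mathbb E\,\psi(\langle g,\varphi\rangle)\|X-Y\|_F^2\ge0.$$
Since $|\psi|\le\Lambda$, the Cauchy–Schwarz inequality now yields
$$\mathbb E\operatorname{tr}(WB^2)=\mathbb E\,\psi(\langle g,\varphi\rangle)\|X\|_F^2\ge-\Lambda\,\mathbb E\big(2\|X\|_F\|Y\|_F+\|Y\|_F^2\big)\ge-\frac Z4.$$

*Step 4: the smallest eigenvalue.* We have shown that $\mathbb E\operatorname{tr}\big((W+\frac14I)(\Lambda I-W)^{2\nu}\big)\ge0$. Eigenvalues above $-1/4$ contribute at most $s(\Lambda+\frac14)^{2\nu+1}$ in total. The others contribute nonpositively, and one at or below $-1$ contributes at most $-\frac34(\Lambda+1)^{2\nu}$. Therefore
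$$\Pr\big(\lambda_{\min}(W)\le-1\big)\le2s\Lambda\Big(\frac{\Lambda+1/4}{\Lambda+1}\Big)^{2\nu}\le2s\Lambda e^{-\nu/\Lambda}\le10^{-3}.\tag{16}$$

### C. Identification of the Feasible Point

Take $w(\varphi)=1+1_G\psi(\langle g,\varphi\rangle)$, so that $\mathbb E_\varphi wP_\varphi=I+W$. Expand $\psi=\sum_a\psi_ah_a$. By (10), $\psi_0=1$ and $\psi_1=\tau$. Also $\sum_a\psi_a^2\le\Lambda^2$.

Odd terms do not contribute to $\mathbb E_\varphi w$, because $G$ is symmetric. By (H1), this random variable has mean $1+\Pr(G)$ and variance at most $\Lambda^2\mathbb E\langle\varphi,\varphi'\rangle^2=\Lambda^2/p$. By (14), it lies in $[1,3]$ except with probability $10^{-3}$.

Even terms do not contribute to $\mathbb E_\varphi w\varphi$. Hence
$$\mathbb E_\varphi w\varphi=\frac\tau p\,g-\tau Hg+R(g),\qquad H=\mathbb E\,1_{G^c}\varphi\varphi^\top,$$
where $R$ collects the odd terms of degree at least three. We have $0\preceq H\preceq I/p$ and $\operatorname{tr}H=\Pr(G^c)$. Using these facts, (H1) and (14),
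$$p\,\mathbb E\|\tau Hg\|_2^2\le\tau^2\Pr(G^c)\le10^{-3},\qquad p\,\mathbb E\|R\|_2^2\le p\Lambda^2\theta_4\le10^{-3}.$$

By (12) and Markov's inequality, each of $\tau Hg$ and $-R$ has $K'$-gauge at most one except with probability $10^{-3}$. Together with (13) and (16), this gives $\|\tau g/p\|_{K'}\le5$ with probability at least $0.99$. Since $\operatorname{val}_K(g)=\|g\|_{K'}/\sqrt m$, we obtain (9). ∎

## APPENDIX C
## PROOF OF THEOREM 1

Take $m=\lfloor\sqrt N\rfloor$. For any $m$-subset $T$, Lemma 1 and a Gaussian union bound give
$$\sup_f|g^*\boldsymbol c(f)_T|\le C\sqrt{md\log(7Md)}\le C\sqrt m\log N$$
with probability at least $0.9$. Also $\|g\|_2^2\ge m$ with probability at least $1/2$. When both hold, duality shows that every completion of $g$ has atomic norm at least $c\sqrt m/\log N$. Every $\Gamma$-approximation therefore satisfies
$$\operatorname{val}_K(g)\ge\frac{c\sqrt m}{\Gamma\log N}$$
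with probability at least $0.4$.

This contradicts (9) when $\tau=C\Gamma\log N$ and $C$ is large. So (8) fails for this $\tau$ and every even $\ell\ge8$. For such $\ell$ we have $3^{\ell/4-1}\ge\sqrt\ell$, and hence
$$m^{\ell/2}\ge2^{-\ell}N^{\ell/4}\ge2^{-\ell}N\ell^{d/2}.$$
Since $\Gamma\log N>2$, the remaining constants can be absorbed into the exponent of $\Gamma\log N$. This proves (4) for even $\ell\ge8$. Replacing $\ell$ by $8\lceil\ell\rceil$ covers every $\ell\ge1$.

Choosing $\ell^2=d/\log(\Gamma\log N)$ gives (5). For the converse, apply Proposition 1 with $L=M\lceil8\sqrt{d/\log\Gamma}\rceil$. ∎

## APPENDIX D
## PROOF OF THEOREM 2(b) AND (c)

We show that the observed signal is the difference of two nearly Gaussian vectors. Assume the hypotheses of Proposition 2 and $r\le m$. Fix a set $T$ satisfying its conclusion.

Write $x_T^\star/\sqrt m=\sum_i\varphi_i$. The $\varphi_i$ are independent symmetric unit vectors with covariance $I/p$. For $0<\delta\le1$, let $v,v'$ be independent $\mathcal N(0,\delta^2I/p)$ vectors. The moments of $\delta\varphi_1$ and $v$ agree through order three, and all their odd moments vanish.

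For even $a\ge4$ we have $\|\mathbb E\varphi_1^{\otimes a}\|^2=\mathbb E\langle\varphi_1,\varphi_2\rangle^a\le\theta_4$. For the Gaussian moments,
$$\sum_{a\ge4}\frac{\mathbb E\langle v,v'\rangle^a}{a!}=\Big(1-\frac{\delta^4}{p^2}\Big)^{-p/2}-1-\frac{\delta^4}{2p}\le\frac{C\delta^8}{p^2}.$$
By (H4) and $\theta_4\le C/m^2$, the total variation distance between $g+\delta\varphi_1$ and $g+v$ is at most $C\delta^4/m$.

Now replace the $r$ summands one at a time, as in Lindeberg's method. Adding independent vectors cannot increase total variation. Thus $g+\delta x_T^\star/\sqrt m$ is within $C\delta^4r/m$ of $\sigma g$ in total variation, where $\sigma^2=1+r\delta^2/p\le2$. Fix an absolute $\delta$ that makes this distance at most $0.01$.

Subadditivity and two applications of (9) give
$$\frac\delta{\sqrt m}\operatorname{val}_K(x_T^\star)\le\operatorname{val}_K\Big(g+\frac{\delta x_T^\star}{\sqrt m}\Big)+\operatorname{val}_K(-g)\le\frac{30\sqrt m}\tau$$
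with probability at least $0.97$. Including the choice of $T$, we conclude that
$$\Pr\big(\operatorname{val}_K(x_T^\star)\le Cm/\tau\big)\ge0.96.\tag{17}$$

For (b), choose a constant even $\ell\ge4$ such that both $(c_0\ell)^{d/2}$ and $r^{\ell/2}$ exceed $N^\alpha e^d$ for large $d$. Then (8) holds with $\tau=e^{d/(C_0\ell^2)}$. Choose a constant $\eta\in(0,1)$ with $r^{3\eta}\le\tau$. We have $m\le r^2\le\sqrt N$, and $Cm/\tau\le r^{1-\eta}$ for large $d$.

For (c), take $\tau=d^{\alpha+2}$ and an even $\ell\asymp d^{1/2-\epsilon}$. Then $\tau^{C_0\ell^2}=e^{o(d)}$, while the right side of (8) is at least $d^{(1/4-\epsilon/2)d}e^{-O(d)}$. So (8) holds for large $d$, and $Cm/\tau\le r/d$. ∎

## APPENDIX E
## PROOF OF THEOREM 2(a)

We construct an interpolating dual polynomial in the manner of [1]–[3]. Constants in this appendix may depend on $n$. A certificate remains valid when samples are added, so take $m=rd^{10}$. Since $m^2=o(N)$, we may draw the indices independently.

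### A. Separation

By Hoeffding's inequality, with probability at least $1-r^2e^{-d/8}$ every pair of frequencies differs by at least $1/4$ in at least $d/4$ coordinates. All distances are wrap-around distances.

Call $f_i$ *far from* $f$ if they differ by at least $1/8$ in at least $d/8$ coordinates. For every $f$, all but at most one of the $f_i$ are far from it. Since $|D_n(t)|\le0.81$ for $1/8\le|t|\le1/2$,
$$|\partial^\beta\kappa_J(f-f_i)|\le Ce^{-d/40}\qquad(|\beta|\le3,\ f_i\text{ far from }f).\tag{18}$$

### B. Construction of the Dual Polynomial

Let $V$ have the $r(d+1)$ columns $\boldsymbol c(f_i)$ and $(k_ae^{2\pi\mathrm i k\cdot f_i}/\rho)_{k\in J}$ for $1\le a\le d$, where $\rho^2=M(M+1)/3$. For $S\in\{J,T\}$ and $|\beta|\le2$, define
$$G_S=\frac{V_S^*V_S}{|S|},\qquad v_S^\beta(f)=\frac{V_S^*\,\partial^\beta\boldsymbol c(f)_S}{|S|}.$$
The diagonal blocks of $G_J$ are identities. By (18), $\|G_J-I\|_{\rm op}\le Crd\,e^{-d/40}$, which is exponentially small. In particular $\|v_J^\beta(f)\|_2\le C$.

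Append the column $\partial^\beta\boldsymbol c(f)$ to $V$. The sampled Gram matrix is then an average of independent rank-one matrices of norm at most $Crd$, whose mean has norm at most $C$. By the matrix Bernstein inequality [15], it deviates from its mean by more than $d^{-3}$ with probability at most $Crd\,e^{-cd^3}$. A union bound over $\beta$ and the grid of Lemma 1 shows that, with probability $1-o(1)$, the matrix $G_T$ is invertible and
$$\sup_{f,\ |\beta|\le2}\|G_T^{-1}v_T^\beta(f)-v_J^\beta(f)\|_2\le Cd^{-3}.\tag{19}$$

Let $z$ have the entries $\zeta_i$ at the columns $\boldsymbol c(f_i)$, and zeros elsewhere. Put
$$Q(f)=v_T^0(f)^*G_T^{-1}z.$$
Then $Q(f)=\boldsymbol c(f)^*q$ for a vector $q$ supported on $T$. By construction, $Q(f_i)=\zeta_i$ and $\nabla Q(f_i)=0$.

### C. Verification

The phases are independent of the vectors in (19). Hoeffding's inequality and Lemma 1 give, with probability $1-o(1)$,
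$$\sup_{f,\ |\beta|\le2}\Big|\partial^\beta\Big(Q(f)-\sum_i\zeta_i\kappa_J(f-f_i)\Big)\Big|\le Cd^{-3}\sqrt{d\log d}=o(d^{-2}).\tag{20}$$
We also use $|\kappa_J(h)|\le e^{-c\|h\|_2^2}$ for $h\in[-\frac12,\frac12]^d$.

Suppose that $\|f-f_i\|_2\le1/4$. For large $d$, all other frequencies are far from every point of this ball. By (18) and (20), the function $Q-\zeta_i\kappa_J(\cdot-f_i)$ has Hessian of norm $o(1)$ there. Its value and gradient vanish at $f_i$. Hence
$$|Q(f)|\le1-(c-o(1))\|f-f_i\|_2^2.$$
Outside all these balls, (18) and (20) give $|Q(f)|\le e^{-c/16}+o(1)<1$.

Thus $|Q|<1$ away from the $f_i$. Every feasible decomposition $\sum_j a_j\boldsymbol c(f_j')$ satisfies
$$r=(x^\star)^*q=\sum_j\overline{a_j}\,Q(f_j')\le\sum_j|a_j|.$$
Equality requires all its frequencies to be among the $f_i$. The atomic norm is attained because the atoms form a compact set. Finally, invertibility of $G_T$ determines the amplitudes from the samples. So $x^\star$ is the unique solution, with value $r$. ∎
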